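# On the Data Complexity of Probabilistic Deductive Databases: A Classification by Combination Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the probabilistic deductive databases of Lakshmanan and Sadri, confidences are conjoined and disjoined under modes chosen by the user. Their main theorem gives polynomial data complexity when recursive predicates disjoin by positive correlation. We treat every choice of a set of conjunctive modes and a set of disjunctive modes, and sort these choices into three explicit classes. In the first class, the least fixpoint can be approximated to $k$ bits in time polynomial in $k$ and the database size, even when bottom-up evaluation never stops. In the second, approximation is PosSLP-hard. However, polynomial time suffices to find a sound lower bound that dominates the least fixpoint of the operator lowered by $2^{-k}$. In the third, approximation within $1/32$ is NP-hard. This class includes the use of independence alone. Each lower bound holds for a fixed program, with input confidences written in binary. If neither PosSLP nor SAT is in P, the first class contains exactly the choices of modes under which every program can be approximated in polynomial time.

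## 1 Introduction

A rule system that reasons under uncertainty has to combine the evidence from different derivations of the same atom. With recursion there may be infinitely many derivations, each adding a little confidence, and the usual argument that Datalog runs in polynomial time breaks down.

Lakshmanan and Sadri (2001) studied this problem for *p-programs*, which combine confidences by positive correlation, ignorance, independence or negative correlation. They proved that bottom-up evaluation stops after polynomially many rounds if every recursive predicate uses positive correlation for disjunction. They also showed that it can run forever otherwise. This leaves open whether some other algorithm handles the remaining modes. Earlier work on the question falls into two main groups.

**Finite Convergence.** Lakshmanan and Shiri (2001) and Damásio, Medina and Ojeda-Aciego (2007) studied termination for general families of combination functions. Lanzinger *et al.* (2024) obtain polynomial data complexity for Datalog over t-norms, where derivations are again combined by a maximum. For Datalog over semirings, convergence is governed by stability (Abo Khamis *et al.*, 2022), with polynomial bounds on the number of rounds (Im *et al.*, 2023). These semiring results do not cover the other disjunctive modes, because distributivity would force $a\vee a=a\wedge(1\vee1)=a$.

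**Equation Solving.** Etessami and Yannakakis (2009) applied Newton's method to monotone polynomial systems and proved that approximating their least solutions is PosSLP-hard. PosSLP asks whether a circuit over $1,+,-,\times$ computes a positive integer. It is not known to be in NP (Allender *et al.*, 2009).

The general bounds on Newton's method in Esparza *et al.* (2010) and Stewart *et al.* (2015) are exponential. Esparza *et al.* (2008) allow minimum and maximum, without a polynomial bound. Etessami *et al.* (2012) achieve polynomial time with either minimum or maximum, provided each polynomial has nonnegative coefficients summing to at most 1. The equations of p-programs need not satisfy that condition, and they also truncate values at 0 and 1.

For piecewise linear equations, policy iteration finds least solutions, but may have exponentially many policies to consider (Gawlitza & Seidl, 2007; Monniaux & Seidl, 2026). Integer equations in which every minimum has a constant argument are solvable in polynomial time (Gawlitza *et al.*, 2009). After scaling, this covers one of our tractable cases, the signature $\{\odot,\max,\boxplus\}$ of Section 3.

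**Other Related Work.** NP-hardness is known for fixpoints of integer bound propagation (Bordeaux *et al.*, 2011) and for a threshold problem on linear equations with minimum and maximum (Chatterjee *et al.*, 2025). The former uses integrality. The latter concerns arbitrary real solutions, rather than the least fixpoint of a monotone map of the cube.

We obtain the following results.

- We classify approximate evaluation for all sets of modes as polynomial, PosSLP-hard or NP-hard (Theorem 3.1). There are sixteen ways to choose one conjunctive and one disjunctive mode. The theorem of Lakshmanan and Sadri covers four. We show that eleven are polynomial, four are PosSLP-hard, and the last is NP-hard.
- We give polynomial algorithms for a relaxed form of evaluation, defined in Section 2, for convex and concave systems with truncation (Section 4). They need no condition on degeneracy or on the depth of recursion, and they cover the whole middle class.
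- We show that relaxed evaluation is NP-hard in the third class whenever positive correlation or ignorance is available (Sections 5 and 6). This settles relaxed evaluation for all but four of the 225 choices of mode sets. Those four remain open.
- We extend relaxed evaluation to programs whose recursive components use different tractable choices. These include every linear program in which mutually recursive predicates share a disjunctive mode (Theorem 6.1).

## 2 Motivation

We first recall the framework, and then explain what it should mean to evaluate a program.

Each rule and fact of a p-program $P$ carries a confidence level $\langle[\alpha,\beta],[\gamma,\delta]\rangle$, consisting of a belief interval and a doubt interval. We record it by its *lower endpoints* $\alpha,1-\delta$ and its *upper endpoints* $\beta,1-\gamma$. The truth order then becomes the componentwise order, with least element 0.

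A ground rule conjoins its own confidence with those of its body atoms, under the rule's conjunctive mode. The operator $T_P$ assigns to an atom the disjunction of these results, one for each ground rule with that head, under the predicate's disjunctive mode. The meaning of $P$ is the least fixpoint of $T_P$. For data complexity the rules are fixed and the facts are the input. Confidences are rational and written in binary.

**Example 2.1.** Use independence for conjunction. A fact $A_0$ of value $1/2$ and the certain rules $A_{i+1}\leftarrow A_i,A_i$ give $A_n$ the value $2^{-2^n}$. These ground rules can be generated by one rule and a successor relation. Hence the polynomial bound of Lakshmanan and Sadri counts arithmetic operations, not bit operations.

Next take a fact $A$ of value $1/4$ and a rule $A\leftarrow A,A$ of value $1/2$, disjoined by negative correlation. The value of $A$ is the least root of $x=1/4+x^2/2$, which is irrational. ∎

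So we must in general work to a given precision. For a monotone continuous map $f$ of $[0,1]^n$ into itself, let $\mu f$ be its least fixpoint. This is the limit of the iterates $f^t(0)$, and also the least $x$ with $f(x)\le x$. Put $f_\varepsilon=\max\{0,f-\varepsilon\}$, componentwise.

**Definition 2.1** (*Evaluation*). A vector $v\in[0,1]^n$ is an *$\varepsilon$-approximation* for $f$ if $\mu f-\varepsilon\le v\le\mu f$. It is an *$\varepsilon$-solution* if
$$\mu f_\varepsilon\le v\le \mu f .$$
Given the facts and an integer $k$ in unary, *approximate evaluation* asks for a $2^{-k}$-approximation for $T_P$. *Relaxed evaluation* asks for a $2^{-k}$-solution.

Every $\varepsilon$-approximation is an $\varepsilon$-solution, because $\mu f_\varepsilon\le f_\varepsilon(\mu f)$. Also, $\varepsilon$-solutions tend to $\mu f$ as $\varepsilon\to0$, because $f_\varepsilon^t(0)\to f^t(0)$ for each $t$.

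Relaxed evaluation expresses the guarantee of bottom-up evaluation in $k$-bit arithmetic. If that process rounds down and runs until nothing changes, it ends at a $2^{-k}$-solution. It may, however, take exponentially many rounds in $k$.

## 3 The Algebra of Modes

Besides minimum, maximum and the product $\times$, we use
$$x\odot y=\max\{0,x+y-1\},\qquad x\oplus y=x+y-xy,\qquad x\boxplus y=\min\{1,x+y\}.$$
The combination formulas of Lakshmanan and Sadri (2001, Theorem 4.1) act on each endpoint separately, as follows.

| Mode | $\wedge$, lower | $\wedge$, upper | $\vee$, lower | $\vee$, upper |
|---|---|---|---|---|
| positive correlation (*pc*) | $\min$ | $\min$ | $\max$ | $\max$ |
| ignorance (*ig*) | $\odot$ | $\min$ | $\max$ | $\boxplus$ |
| negative correlation (*nc*) | $\odot$ | $\odot$ | $\boxplus$ | $\boxplus$ |
| independence (*ind*) | $\times$ | $\times$ | $\oplus$ | $\oplus$ |

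Their mutual exclusion mode agrees with *nc* wherever it is applicable, so we do not list it separately.

All six operations are monotone and 1-Lipschitz in each argument. The *dual* of a map $f$ is $x\mapsto1-f(1-x)$. Duality exchanges $\min$ with $\max$, $\times$ with $\oplus$, and $\odot$ with $\boxplus$.

**Definition 3.1** (*Signatures*). Let $C$ and $D$ be nonempty sets of modes. A *$(C,D)$-program* takes its conjunctive modes from $C$ and its disjunctive modes from $D$. The *lower signature* of $(C,D)$ consists of the lower conjunctions of $C$ and the lower disjunctions of $D$. The *upper signature* is defined likewise. A signature is *tame* if it is contained in one of
$$\Omega_{\max}=\{\min,\times,\odot,\max\},\qquad \Omega_{\min}=\{\min,\max,\oplus,\boxplus\},$$
$$\Omega_{\rm cvx}=\{\times,\odot,\max,\boxplus\},\qquad \Omega_{\rm ccv}=\{\min,\odot,\oplus,\boxplus\}.$$
It is *easy* if it is contained in one of $\Omega_{\max}$, $\Omega_{\min}$, $\Omega_{\rm cvx}\setminus\{\times\}$ and $\Omega_{\rm ccv}\setminus\{\oplus\}$.

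**Theorem 3.1** (*Classification*). Let $C$ and $D$ be nonempty sets of modes.

1. Suppose both signatures are easy. Then approximate evaluation of every $(C,D)$-program takes polynomial time. The exact least fixpoint can be computed with polynomially many arithmetic operations and comparisons, and in polynomial time if $\mathit{ind}\notin C\cup D$.
2. Suppose both signatures are tame and at least one is not easy. Then relaxed evaluation of every $(C,D)$-program takes polynomial time. For some $(C,D)$-program, approximate evaluation is PosSLP-hard even with $k=5$.
3. Suppose some signature is not tame. Then, for some $(C,D)$-program, approximate evaluation is NP-hard even with $k=5$. If $C\cup D$ contains *pc* or *ig*, relaxed evaluation of that program is NP-hard as well, with $k$ part of the input.

For one mode of each kind, the cases are these.

| | $\vee$ *pc* | $\vee$ *ig* | $\vee$ *nc* | $\vee$ *ind* |
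|---|---|---|---|---|
| $\wedge$ *pc* | 1 | 1 | 1 | 1 |
| $\wedge$ *ig* | 1 | 1 | 1 | 2 |
| $\wedge$ *nc* | 1 | 1 | 1 | 2 |
| $\wedge$ *ind* | 1 | 2 | 2 | 3 |

The first column is the one treated by Lakshmanan and Sadri. Sections 4 and 5 supply the algorithms and reductions, and Section 6 completes the proof. We begin by identifying the minimal hard signatures:
$$H_1=\{\times,\oplus\},\quad H_2=\{\min,\times,\boxplus\},\quad H_3=\{\odot,\max,\oplus\},\quad H_4=\{\min,\odot,\max,\boxplus\}.$$

**Lemma 3.1.** A tame signature that is not easy contains $\{\times,\boxplus\}$ or $\{\odot,\oplus\}$. A signature that is not tame contains some $H_i$.

**Proof.** A subset of $\Omega_{\rm cvx}$ is easy if it omits $\times$ or $\boxplus$. The case of $\Omega_{\rm ccv}$ is dual.

A signature that is not tame meets each of $\{\oplus,\boxplus\}$, $\{\times,\odot\}$, $\{\min,\oplus\}$ and $\{\max,\times\}$. If it has both $\times$ and $\oplus$, it contains $H_1$. If it has only $\times$, it contains $H_2$. If it has only $\oplus$, it contains $H_3$. If it has neither, it contains $H_4$. ∎

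**Definition 3.2** (*Systems*). A *system over $\Omega$* is a map $f:[0,1]^n\to[0,1]^n$ whose components, called *gates*, have one of two forms. A gate is either a constant or an operation of $\Omega$ applied to two arguments, each a variable or a constant. Constants are rationals in $[0,1]$.

**Lemma 3.2.**

(a) For a fixed program, each of the four endpoints yields in polynomial time a system $f$ over the corresponding signature. Its $n$ variables include the ground atoms. On the atoms, $\mu f$ gives that endpoint of $\mu T_P$, and an $(\varepsilon/n)$-solution gives that endpoint of an $\varepsilon$-solution.

(b) For each $(C,D)$ there is a fixed $(C,D)$-program with the following property. Any system $f$ over either signature can be written as facts in polynomial time, so that $\mu f$ is part of the program's least fixpoint. An $\varepsilon$-solution for the program gives an $8\varepsilon$-solution for $f$.

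**Proof.** (a) Ground the program, and introduce a variable for each proper compound subexpression in $T_P$. Fixpoints then correspond bijectively and in order. At $p=\mu f_{\varepsilon/n}$ each gate loses at most $\varepsilon/n$, and losses at most add up within an expression. So the restriction of $p$ to the atoms satisfies $(T_P)_\varepsilon(p)\le p$.

(b) Take the following rules, all certain, for $\sigma\in C$ and $\tau\in D$:
$$\begin{aligned}
val(X)&\leftarrow const(X), & val(X)&\leftarrow and_\sigma(X,Y,Z),\,val(Y),\,val(Z),\\
val(X)&\leftarrow or_\tau(X), & or_\tau(X)&\leftarrow arg_\tau(X,I,Y),\,val(Y).
\end{aligned}$$
The rule with $and_\sigma$ has conjunctive mode $\sigma$, and $or_\tau$ has disjunctive mode $\tau$. The other modes are chosen arbitrarily from $C$ and $D$.

Name each gate and each constant argument. A constant $c$ gets a *const* fact of confidence $\langle[c,c],[1-c,1-c]\rangle$. A conjunction gets one certain *and* fact. A disjunction gets two certain *arg* facts, with $I=1,2$.

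The value 1 is neutral for conjunctions, while 0 absorbs conjunctions and is neutral for disjunctions. So, in the relevant endpoint, the equations for *val* are those of $f$. Lowering $T_P$ by $\varepsilon$ loses at most $2\varepsilon$ at a constant and $4\varepsilon$ at an operation, hence at most $8\varepsilon$ in each equation of $f$. ∎

## 4 Evaluation Procedures

Throughout this section $q=\mu f$. We may assume that $\varepsilon$ is a power of $1/2$. Two simple facts will be used repeatedly.

**Lemma 4.1.** Let $f$ be a monotone continuous map of the cube.

(a) Replacing some components $f_i$ by the constants $q_i$ does not change the least fixpoint.

(b) Let $a\le q$ and $a\le z$. Suppose that every point $x=a+t(z-a)$ with $0\le t<1$ satisfies $f_i(x)>x_i$ whenever $z_i>a_i$. Then $z\le q$.

**Proof.** (a) Since $q$ remains a fixpoint, the new least fixpoint $q'$ is at most $q$. Then $f(q')\le q'$, so $q\le q'$.

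(b) Take the largest $t\le1$ with $x\le q$. If $t<1$, some $i$ with $z_i>a_i$ has $x_i=q_i=f_i(q)\ge f_i(x)$, a contradiction. ∎

### 4.1 Positive Correlation on One Side

**Proposition 4.1.** For systems over $\Omega_{\max}$ or over $\Omega_{\min}$, the vector $q$ can be computed with polynomially many arithmetic operations and comparisons. A $2^{-k}$-approximation can be computed in polynomial time. If $\times$ and $\oplus$ do not occur, $q$ itself can be computed in polynomial time.

**Proof.** *Case 1: $\Omega_{\max}$.* This is the argument of Knuth (1977) and of Lakshmanan and Sadri. A derivation tree chooses one argument at each maximum and both arguments at each conjunction. Then $f^t(0)_i$ is the best value of a tree for $i$ with at most $t$ variables on each path, or 0 if there is no such tree.

Values do not increase towards the root. So if a variable repeats on a path, replacing the upper subtree by the lower one does not reduce the value. Hence $q=f^n(0)$.

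*Case 2: $\Omega_{\min}$.* Boolean evaluation identifies the variables with $q_i=0$. Replace them by 0, and rewrite each disjunction with a zero argument as a maximum. Let $R$ be the set of remaining $\oplus$ and $\boxplus$ gates. For $i\in R$, either $q_i=1$ or $q_i$ is strictly larger than the values of both its arguments.

For $y\in[0,1]^R$, let $\Phi(y)$ be the least fixpoint when the gates in $R$ are replaced by the constants $y$. By Case 1 it is computed in $n$ rounds, and each $\Phi_j$ is an expression in $\min$, $\max$, $y$ and constants. By Lemma 4.1(a), $\Phi(q_R)=q$. Iterate from above:
$$y^0=1,\qquad y_i^{t+1}=f_i(\Phi(y^t))\quad(i\in R).$$
Monotonicity gives $y^t\ge q_R$, so coordinates with $q_i=1$ are always correct.

Let $m_1<\dots<m_s$ be the values below 1 taken by $q$ on $R$, and let $m_0=0$. We show by induction that $y^t_i=q_i$ whenever $q_i\le m_t$. This is vacuous for $t=0$.

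Let $i\in R$ have $q_i\le m_{t+1}$, and let $x_j$ be an argument of $i$. Then $q_j<m_{t+1}$. By induction, $y^t$ and $q_R$ exceed the threshold $q_j$ in the same coordinates. These coordinates determine whether a min-max expression exceeds the threshold. Since $\Phi_j(q_R)=q_j$, we get $\Phi_j(y^t)\le q_j$, and so $y_i^{t+1}=q_i$. Thus $q=\Phi(y^n)$.

In both cases a monotone map, 2-Lipschitz in the maximum norm, is iterated $n$ times. Rounding each iterate down to $k+n$ bits gives a lower bound with error at most $2^{-k}$. The final application of $\Phi$ is 1-Lipschitz. Without $\times$ and $\oplus$, all exact values share the common denominator of the input constants. ∎

### 4.2 Convex Systems

**Definition 4.1** (*Convex systems*). A map of the cube is a *convex system* if $f_i=\min\{c_i,g_i\}$ with rational *caps* $c_i\in[0,1]$, where each $g_i$ is nonnegative on the cube and has one of two forms:

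- a product $x_jx_l$, possibly with $j=l$;
- the maximum of a list of rational affine functions $g_{i\sigma}$, each with nonnegative linear coefficients summing to at most 2.

The system is *polyhedral* if there are no products.

Systems over $\Omega_{\rm cvx}$ are convex. They remain so if gates $\min\{c,x_j\}$ are added. The caps prevent us from solving a polyhedral system by a single linear program, so we must find out which of them are reached.

**Proposition 4.2.** The least fixpoint of a polyhedral convex system can be computed exactly in polynomial time.

**Proof.** It suffices to find either $q$ or an index $i$ with $q_i=c_i$. In the latter case we substitute $c_i$ for $x_i$ and repeat, using Lemma 4.1(a).

Minimize $\delta\ge0$ subject to
$$0\le x\le c,\qquad g_{i\sigma}(x)\le x_i+\delta\quad\text{for all }i,\sigma .$$
Let $\delta$ now denote the optimum, and let $a$ be an optimal $x$ of least coordinate sum.

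The vector $a'=\min\{a,q\}$ is also optimal. Indeed, if $a_i\le q_i$ then $g_i(a')\le g_i(a)\le a'_i+\delta$. Otherwise $q_i<c_i$, and $g_i(a')\le g_i(q)=q_i=a'_i$. Hence $a\le q$.

If $\delta=0$, then $f(a)\le a$ and $a=q$. If some $a_i=c_i$, then $q_i=c_i$. So assume that $\delta>0$ and that $a_i<c_i$ for all $i$.

By duality and complementary slackness, there are weights $y_{i\sigma}\ge0$ of sum 1, supported on constraints tight at $(a,\delta)$, such that
$$\sum_{i,\sigma}y_{i\sigma}\bigl(g_{i\sigma}(x)-x_i\bigr)\ge\delta\qquad\text{for all }x\ge0. \tag{1}$$
Let $I$ be the set of $i$ with $y_i=\sum_\sigma y_{i\sigma}>0$. For $i\in I$ put $A_i=\sum_\sigma y_{i\sigma}g_{i\sigma}/y_i$. Then $A_i$ is affine and monotone, $A_i\le g_i$, and $A_i(a)=a_i+\delta$.

By linear programming, find $z$ of largest coordinate sum subject to
$$a\le z\le c,\qquad z_i\le A_i(z)\ \ (i\in I),\qquad z_i=a_i\ \ (i\notin I).$$
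By (1), some $i\in I$ has $z_i<A_i(z)$. For this index $z_i=c_i$, since otherwise $z_i$ could be increased.

Finally, let $x=a+t(z-a)$ with $t<1$. Every $j\in I$ has $x_j<c_j$ and $g_j(x)\ge A_j(x)\ge x_j+(1-t)\delta$. Lemma 4.1(b) gives $z\le q$, so $q_i=c_i$. ∎

**Theorem 4.1.** An $\varepsilon$-solution of a convex system can be computed in time polynomial in the size of the system and $\log(1/\varepsilon)$.

We use rounded Newton steps solved by linear programming, following Etessami *et al.* (2012). As in their analysis and that of Esparza *et al.* (2010), the error halves when measured against a suitable vector $w$. In our setting a well-conditioned $w$ need not exist at $q$. We therefore measure the error from an iterate of $f_\varepsilon$, and obtain $w$ from a later Newton step.

For $a\in[0,1]^n$, let $g^a$ be $g$ with each product replaced by its tangent $x_jx_l-(x_j-a_j)(x_l-a_l)$. This map is monotone on $\mathbb R^n$, and
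$$g^a(a)=g(a),\qquad g^{a'}(x)\le g^a(x)\le g(x)\quad\text{if }a'\le a\le x. \tag{2}$$

**Lemma 4.2.** Let $p,w,a,b\in[0,1]^n$ and $\lambda\ge0$ satisfy $p-\lambda w\le a\le b$. Suppose that every $i$ with $b_i<p_i$ satisfies
$$g_i^a(b)\le b_i,\qquad g_i(p)\ge p_i,\qquad \Delta_i:=g_i^p(p+w)-g_i(p)<w_i .$$
Then $b\ge p-(\lambda/2)w$.

**Proof.** Such indices have $w_i>\Delta_i\ge0$. So there is a least $\nu\ge0$ with $b\ge p-\nu w$. Suppose $\nu>\lambda/2$, and choose $i$ with $b_i=p_i-\nu w_i<p_i$. We show that
$$g_i^a(b)\ge g_i(p)-\nu\Delta_i. \tag{3}$$
The right side exceeds $p_i-\nu w_i=b_i$, so this gives a contradiction.

If $g_i$ is a maximum of affine functions, then $g_i(b)\ge g_i(p-\nu w)$, and (3) follows by convexity.

If $g_i=x_jx_l$, put $a'=\min\{a,p\}$ and $e=p-a'$. Then $0\le e\le\lambda w$ and $\Delta_i=p_lw_j+p_jw_l$. By (2) and monotonicity,
$$g_i^a(b)\ge g_i^{a'}(p-\nu w)=g_i(p)-\nu\Delta_i+\nu(e_lw_j+e_jw_l)-e_je_l .$$
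Since $e_je_l\le(\lambda/2)(e_lw_j+e_jw_l)$, inequality (3) follows. ∎

**Proof of Theorem 4.1.** For $0\le a\le q$, let $\mathcal N(a)$ be the least fixpoint of $\min\{c,\max\{a,g^a\}\}$. It is computed by Proposition 4.2. By (2), this map sends $q$ to a point at most $q$. Hence
$$\max\{a,f(a)\}\le\mathcal N(a)\le q,\qquad g_i^a(\mathcal N(a))\le\mathcal N(a)_i\ \text{ whenever }\mathcal N(a)_i<c_i. \tag{4}$$

Let $Q$ be a common denominator of the caps. Put $\rho=\varepsilon^2/(8Q)$ and $m=\log_2(8/\varepsilon^2)$. Starting from 0, apply $\mathcal N$ and round down to multiples of $\rho$. Do this $(n+1)(m+2)$ times, and output the last vector.

The iterates are nondecreasing, are at most $q$, and have polynomial length. Rounding does not change whether a coordinate equals its cap. It remains to show that the output is at least $\mu f_\varepsilon$.

The set of coordinates at their caps changes at most $n$ times. So some consecutive iterates $a^0,\dots,a^{m+2}$ share the same such set $S$. We show that every iterate $p=f_\varepsilon^s(0)$ is at most $a^{m+1}$. Assume this for $p$. We must prove it for $f_\varepsilon(p)$.

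Put
$$w=\mathcal N(a^{m+1})-p\in[0,1]^n,\qquad J=\{i\notin S:p_i>0\}.$$
Outside $J$, every $a^t$ is already at least $p$. Let $i\in J$. Since $p\le f_\varepsilon(p)$, we have $g_i(p)\ge p_i+\varepsilon$. By (2) and (4),
$$g_i^p(p+w)\le g_i^{a^{m+1}}(p+w)\le p_i+w_i .$$
Thus $0\le\Delta_i\le w_i-\varepsilon$. In particular $w_i\ge\varepsilon$.

Lemma 4.2 now applies with $a=a^t$ and $b=\mathcal N(a^t)$. Allowing for rounding, it gives $a^t\ge p-\lambda_tw$ for $t\le m$, where
$$\lambda_0=1/\varepsilon,\qquad\lambda_{t+1}=\lambda_t/2+\rho/\varepsilon .$$
Therefore $\lambda_m\le2^{-m}/\varepsilon+2\rho/\varepsilon\le3\varepsilon/8$. Since $f$ is monotone and 2-Lipschitz,
$$a^{m+1}\ge f(a^m)-\rho\ge f(p)-3\varepsilon/4-\rho\ge f(p)-\varepsilon .$$
So $a^{m+1}\ge f_\varepsilon(p)$, as required. ∎

### 4.3 Concave Systems

A *concave system* is the dual of a convex system whose caps all equal 1. Thus $f_i=\max\{0,g_i\}$, where $g_i$ is $x_j\oplus x_l$ or a minimum of affine functions. Each $g_i$ is concave on every segment from $a$ to $z$ with $a\le z$. Systems over $\Omega_{\rm ccv}$ are concave, and remain so if gates $c\times x_j$ are added.

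Dualizing Theorem 4.1 only gives information about greatest fixpoints. To reach the least one, we activate the variables one at a time. The idea that concavity identifies the two fixpoints above a strictly improving point is familiar from max-policy iteration (Gawlitza & Seidl, 2007; Monniaux & Seidl, 2026).

**Theorem 4.2.** An $\varepsilon$-solution of a concave system can be computed in time polynomial in the size of the system and $\log(1/\varepsilon)$. If its dual is polyhedral, $q$ can be computed exactly in polynomial time.

**Proof.** Put $\theta=\varepsilon/4$. We maintain a set $S$ and a number $\eta\in(0,1]$ with the following invariant:

> There is a vector $a$ with $0\le a\le q$, zero outside $S$, such that $g_i(a)\ge a_i+\eta$ for all $i\in S$.

Initially $S=\emptyset$ and $\eta=1$. The witness $a$ is never computed.

In each round put $\delta=\theta\eta/2$. Let $h$ be the system on $S$ obtained by setting the other variables to 0. We extend vectors on $S$ by zeros. Let $r$ and $r'$ be the greatest fixpoints of $h$ and of $\min\{1,h+\delta\}$. Theorem 4.1, applied to the dual of $h$, computes a vector $u$ with $r\le u\le r'$. Put $v=\max\{0,u-\theta\}$.

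Since $a\le h(a)$, we have $a\le r\le r'$. For $i\in S$ it follows that $g_i(r')>0$, and hence $g_i(r')\ge r'_i-\delta$. Let $z=\theta a+(1-\theta)r'$. By concavity, every $x$ on the segment from $a$ to $z$ satisfies
$$g_i(x)\ge x_i+\theta\eta-\delta=x_i+\delta\qquad(i\in S).$$
Lemma 4.1(b) gives $z\le q$. Also $v\le z$, so $v\le q$.

If some $i\notin S$ has $f_i(v)\ge\theta$, add it to $S$, replace $\eta$ by $\delta$, and begin a new round. The invariant holds with witness $z$.

Otherwise output $v$. Since $r\le v+\theta$, we have $f_i(r)<3\theta$ outside $S$. On $S$ we have $f_i(r)=r_i$. Hence
$$f_\varepsilon(r)=\max\{0,r-\varepsilon\}\le r .$$
It follows that $\mu f_\varepsilon\le r$, and then $\mu f_\varepsilon\le f_\varepsilon(r)\le v$. There are at most $n+1$ rounds and $\delta\ge(\theta/2)^{n+1}$ throughout, so the time is polynomial.

In the polyhedral case, compute $r$ exactly by Proposition 4.2. Now $\eta$ need not be known either. At $x=a+t(r-a)$ we have $g_i(x)\ge x_i+(1-t)\eta$ on $S$, so $r\le q$. If $f_i(r)>0$ for some $i\notin S$, add $i$ to $S$. The point $x$, for $t<1$ close enough to 1, witnesses the invariant for some new $\eta>0$. If there is no such $i$, then $f(r)=r$, so $r=q$. ∎

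## 5 Lower Bounds

A *circuit* is an acyclic arrangement of gates. Our first reduction adapts the PosSLP reduction of Etessami and Yannakakis (2009).

**Proposition 5.1.** Computing a $1/32$-approximation is PosSLP-hard for systems over $\{\times,\boxplus\}$, and for systems over $\{\odot,\oplus\}$.

**Proof.** Let $z$ be the given integer. Replacing it by $2z-1$, we may assume $z\ne0$.

Represent each intermediate integer as $(u-v)/w$, with $u,v,w\in[0,1]$ and $w>0$. The integer 1 is $(1,0,1)$, and negation swaps $u$ and $v$. Sum and product are given respectively by
$$\tfrac12(uw'+u'w,\ vw'+v'w,\ ww'),\qquad \tfrac12(uu'+vv',\ uv'+vu',\ ww').$$
These use only products and averages, which are available over $\{\times,\boxplus\}$. We can also carry the complement of each value, since $1-xy=(1-x)+x(1-y)$ and averaging commutes with complementation.

So, for the final triple, we have circuits for $w$, for $p=(u+1-v)/2=(1+zw)/2$, and for $1-p$. The least solution of
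$$y=(w/2)\boxplus py\boxplus py$$
is 1 if $z>0$, and is $1/(2|z|)\le1/2$ otherwise.

The dual of the circuit for $1-p$ computes $p$ over $\{\odot,\oplus\}$. The least solution of $y=y\oplus(p\odot\tfrac12)$ is 1 if $z>0$, and is 0 otherwise. ∎

**Theorem 5.1.** Computing a $1/32$-approximation is NP-hard for systems over each of $H_1,\dots,H_4$. Computing a $2^{-k}$-solution, with $k$ in unary, is NP-hard over each of $H_2$, $H_3$, $H_4$, $H_1\cup\{\min\}$ and $H_1\cup\{\max\}$.

The reduction builds one equation $x=F(x)$. Bottom-up evaluation moves $x$ slowly past the codes of all truth assignments, and it cannot pass a satisfying one. The difficulty is to make $F(x)-x$ oscillate exponentially often using only monotone gates. We need three lemmas. The halving construction in the first is related to those of Yarotsky (2017) and of Hrubeš and Yehudayoff (2021).

Write $d(x,E)$ for the distance from $x$ to a set $E$.

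**Lemma 5.1.** Let $E\subseteq[1/4,1/2]$ be an arithmetic progression with $2^h+1$ terms, given by $h$ in unary and its rational endpoints. The following circuits can be built in polynomial time.

(a) A circuit over $H_4$ computing $x-d(x,E)$ on $[1/4,1/2]$.

(b) For any rational $c\in[0,1/24]$, a circuit over $H_2$ computing $x+d(x,E)^2-c$ on $[0,1/2]$. On that interval, every sum formed in the circuit is at most $9/16$.

**Proof.** Consider any finite progression with step $s$ and at least two terms. Let $d_0$ and $d_1$ be the distances from $x$ to its even-numbered and odd-numbered terms. Insert all midpoints. The corresponding distances for the refined progression satisfy
$$d_0'=\min\{d_0,d_1\},\qquad d_1'=\max\{d_0,d_1\}-\frac s2,\qquad (d_1')^2=\frac{d_0^2+d_1^2}2-\frac{s^2}4. \tag{5}$$
To see this, take the consecutive terms $r,r+s$ enclosing $x$, or the nearest two terms if $x$ lies outside the progression. Then $\{d_0,d_1\}=\{|x-r|,|x-r-s|\}$ and $d_1'=|x-r-s/2|$.

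We obtain $E$ from its two endpoints by $h$ such refinements.

(a) Maintain the pair $U_j=x-d_j$ for $j=0,1$. For an endpoint $t$,
$$x-|x-t|=\min\{t,\ (x\boxplus x)\odot(1-t)\}.$$
By (5), the next pair is $\max\{U_0,U_1\}$ and $\min\{U_0,U_1\}\boxplus(s/2)$. At the end take the maximum of the pair. No truncation occurs on $[1/4,1/2]$.

(b) Maintain $U_j=x+d_j^2-e$ with a common constant $e$, initially $1/16$. For an endpoint $t$ this is
$$x^2+(1-2t)x+(t^2-1/16),$$
whose coefficients lie in $[0,1]$. By (5), the next pair is
$$\min\{U_0,U_1\}\boxplus(s^2/4),\qquad (U_0/2)\boxplus(U_1/2),$$
with $e$ reduced by $s^2/4$.

The first step $s$ is at most $1/4$ and the steps halve, so $e$ falls by at most $1/48$ in total. At the end $e\ge1/24\ge c$. Take the minimum of the pair and add $e-c$. Every sum is at most the largest value of $x+(x-t)^2$ for $x\in[0,1/2]$ and $t\in[1/4,1/2]$, which is $9/16$. ∎

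**Lemma 5.2.** Let $H$ be $H_2$, $H_3$ or $H_4$. From a 3-CNF formula $\varphi$, one can compute in polynomial time a circuit $F$ over $H$ with one input, and rationals $b\in(0,1)$ and $\kappa>0$, with these properties.

- (S) If $\varphi$ is satisfiable, then $F(x)\le x-\kappa$ for some $x\in[0,b-1/32]$.
- (U) If $\varphi$ is unsatisfiable, then $F(x)\ge x+\kappa$ for all $x\in[0,b]$.

**Proof.** We encode assignments by residues, as in Stockmeyer and Meyer (1973). Assume that $\varphi$ has $m\ge1$ clauses, none empty or tautological. Assign the first primes to its variables, and let $M$ be their product. An integer makes a variable true if it is divisible by that variable's prime. Every assignment occurs among any $M$ consecutive integers.

The truth of clause $j$ depends only on the residue modulo $M_j$, the product of the clause's at most three primes. This modulus is polynomially bounded. Call a residue *good* if it satisfies the clause, and *bad* otherwise.

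Put $N=32M$, $\kappa=1/(8mN^2)$ and $W=[8/32,11/32]$. For each clause $j$ and each residue modulo $M_j$, form a progression of integers with step $M_j$. It starts at the first member of the residue class that is at least $8M$. It has $2^h+1$ terms, where $3M\le2^hM_j<6M$. Divide it by $N$. The result lies in $[1/4,1/2]$ and contains every scaled member of the class that lies in $W$.

Let $A_j$ be the union of the good progressions of clause $j$. Let $Z$ be the union of the bad progressions of all clauses. We record two facts.

- If $y$ is a satisfying integer and $x=y/N\in W$, then $x\in A_j$ for all $j$, and $d(x,Z)\ge1/N$.
- If $\varphi$ is unsatisfiable, an integer nearest to $Nx$ falsifies some clause $j$. So $d(x,A_j)\ge1/(2N)$. If moreover $x\in W$, then $d(x,Z)\le1/(2N)$.

*Case $H_2$.* Take $b=1/2$. By Lemma 5.1(b), minima and an average give a circuit that on $[0,1/2]$ computes
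$$F(x)=x+\frac1m\sum_j d(x,A_j)^2-\kappa .$$
For (S), use a satisfying point in $(9/32,10/32]$. For (U), the average is at least $2\kappa$.

*Case $H_4$.* Take $b=11/32$. By Lemma 5.1(a), there is a circuit that is everywhere at least $9/32$ and on $W$ computes
$$F(x)=\max\Bigl\{\frac9{32},\ x-d(x,Z)+\frac3{4N}\Bigr\}.$$
For (S), use a satisfying point in $(9/32,10/32]$. It exceeds $9/32$ by at least $1/N$. For (U), use the first term when $x\le8/32$ and the second when $x\in W$.

*Case $H_3$.* Take $b=24/32$. Let $G$ be a circuit over $H_2$ computing $x+d(x,Z)^2-1/(2N^2)$ on $[0,1/2]$. Its dual is a circuit over $H_3$, and we set
$$F(x)=\max\{22/32,\ 1-G(1-x)\}.$$
When $1-x\in W$, the second term is $x+1/(2N^2)-d(1-x,Z)^2$. For (S), let $1-x$ be a satisfying point in $[9/32,10/32)$. For (U), use the first term when $x\le21/32$ and the second otherwise. ∎

It remains to simulate the other operations by independence.

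**Lemma 5.3.** Let $B\ge2$ and $K=2^B$. The following can be built over $H_1$ in time polynomial in $B$.

(a) For each of $\min,\max,\odot,\boxplus$, a set of equations with inputs $x,y\in[0,1]$ and a unique solution in the cube for each input. Its output is monotone and continuous in the inputs, and lies within $2/K$ of the operation.

(b) A circuit whose output is $x+y+O((3/4)^B)$, uniformly for $x+y\le3/4$.

**Proof.** (a) Consider the equations
$$z=r\oplus(z/2),\qquad r=u\oplus(z/2).$$
The first gives $z=2r/(1+r)$. The second then becomes $1-r=(1-u)/(1+r)$, so $r=\sqrt u$. Thus square roots are available exactly. We obtain $K$-th roots by $B$ square roots, and $K$-th powers by $B$ squarings.

Since $\max\{u,v\}\le u\oplus v\le2\max\{u,v\}$, the value $(x^K\oplus y^K)^{1/K}$ lies within $2^{1/K}-1\le1/K$ of $\max\{x,y\}$.

For $\boxplus$, put $c=1/K$, $a=c^K$ and $u=(cx\oplus cy)^K$. We compute $1-a$ from $1-c$ by applying $v\mapsto v\oplus v$ a total of $B$ times. The equation
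$$z=u\oplus((1-a)z)$$
has the unique solution $z=u/(a\oplus u)$. This lies between $\frac12\min\{1,u/a\}$ and $\min\{1,u/a\}$. Hence $z^{1/K}$ equals $\min\{1,x+y-cxy\}$ times a factor in $[2^{-1/K},1]$. It is therefore within $2/K$ of $x\boxplus y$.

The dual constructions give $\min$ and $\odot$.

(b) For $1\le l\le B$ and $0\le j\le l$, let $u_{lj}=\binom lj x^jy^{l-j}/l$. Each $u_{lj}/K$ is a monomial with coefficient at most 1. Combine these monomials by $\oplus$, and then apply $v\mapsto v\oplus v$ a total of $B$ times. The output is
$$1-\prod_{l,j}(1-u_{lj}/K)^K .$$
For $t=x+y\le3/4$, we have
$$\sum_{l,j}u_{lj}=\sum_{l\le B}t^l/l=-\ln(1-t)+O((3/4)^B),$$
and this sum is at most $\ln4$. So the logarithm of the product is $-\sum u_{lj}+O(1/K)$, and the claim follows. ∎

**Proof of Theorem 5.1.** Take $F$ from Lemma 5.2, and identify its output with its input to obtain a system. The $x$-coordinate of the least fixpoint is at most $b-1/32$ in case (S), and exceeds $b$ in case (U). So a $1/32$-approximation decides satisfiability.

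Let $F$ have $s$ gates. Changing each gate function by at most $\varepsilon$ changes every computed value by at most $2^s\varepsilon$. Choose $\varepsilon=2^{-k}$ with $2^s\varepsilon\le\kappa/2$ and $k$ polynomially bounded. Then (S) and (U) survive any such change, with margin $\kappa/2$.

In particular, in case (U) the system lowered by $\varepsilon$ has no fixpoint with $x\le b$. So an $\varepsilon$-solution also decides satisfiability. This proves both claims for $H_2$, $H_3$ and $H_4$.

For $H_1$, replace each operation in the circuit over $H_4$ by the equations of Lemma 5.3(a), with $2/K\le\varepsilon$. These equations have unique solutions, so the fixpoints of the new system correspond to those of the perturbed function $F$. Approximation is therefore NP-hard.

For $H_1\cup\{\min\}$, replace each $\boxplus$ in the circuit over $H_2$ by the circuit of Lemma 5.3(b), with error at most $\varepsilon$. On $[0,1/2]$ the original sums are at most $9/16$, so inductively the perturbed sums stay below $3/4$. We obtain a circuit satisfying (S) and (U) with margin $\kappa/2$. The argument for $\varepsilon$-solutions applies to it, with a smaller $\varepsilon$.

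For $H_1\cup\{\max\}$, make the same replacement in $G$ before dualizing. The proof of Lemma 5.2 uses the values of $G$ only on $W$. ∎

## 6 Data Complexity of p-Programs

We can now assemble the classification.

**Proof of Theorem 3.1.** For the upper bounds, apply Lemma 3.2(a) to each endpoint. An easy signature falls under Proposition 4.1, Proposition 4.2 or the exact part of Theorem 4.2. A tame signature falls under Proposition 4.1, Theorem 4.1 or Theorem 4.2.

The lower bounds for approximate evaluation follow from Lemma 3.1, Proposition 5.1 and Theorem 5.1, using the fixed program of Lemma 3.2(b).

Finally, suppose some signature is not tame and $C\cup D$ contains *pc* or *ig*. If a signature contains $H_2$, $H_3$ or $H_4$, Theorem 5.1 applies directly. Otherwise one contains $H_1$. Then $\mathit{ind}\in C\cap D$, so both signatures contain $H_1$. One of them also contains $\min$ or $\max$, and Theorem 5.1 applies again. Lemma 3.2(b) transfers the hardness of $\varepsilon$-solutions to the fixed program. ∎

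The lower bounds concern worst-case programs. A particular program may mix modes more freely and still admit relaxed evaluation. A *component* is a maximal set of mutually recursive predicates. A rule is *recursive* if its body has at least one atom from the component of its head, and *nonlinear* if it has at least two. A program is *linear* if it has no nonlinear rule.

**Theorem 6.1.** Suppose that each recursive component of $P$ satisfies one of the following conditions for its lower operations, and one for its upper operations.

(a) Its disjunctions and the conjunctions of its recursive rules all lie in $\Omega_{\max}$, or all lie in $\Omega_{\min}$.

(b) Its disjunctions and the conjunctions of its nonlinear rules all lie in $\Omega_{\rm cvx}$, or all lie in $\Omega_{\rm ccv}$.

Then relaxed evaluation of $P$ takes polynomial time, whatever modes are used elsewhere. In particular, this holds for every linear program in which mutually recursive predicates share a disjunctive mode.

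**Proof.** Process the predicates in dependency order, one component at a time, treating values already computed as constants. Evaluate non-recursive predicates directly.

Within a recursive component, first combine the constants in each ground rule. A rule with one recursive subgoal then contributes a gate $\min\{c,x\}$, $c\times x$ or $c\odot x$. Each of these is allowed in both convex and concave systems. So Section 4 and the argument of Lemma 3.2(a) give an $\varepsilon$-solution of the component.

Inductively, the substituted values lie between $\mu (T_P)_\varepsilon$ and $\mu T_P$. Least fixpoints are monotone in their parameters, so the new values do too. The number of components is fixed, so the total time is polynomial.

For the last claim, any single disjunction belongs to $\Omega_{\rm cvx}$ or to $\Omega_{\rm ccv}$. ∎

The same decomposition gives the theorem of Lakshmanan and Sadri in the bit model, with its freedom of modes for non-recursive predicates. If every recursive predicate disjoins by *pc*, Case 1 of Proposition 4.1 applies to each component in turn. Bottom-up evaluation then stabilizes after polynomially many rounds, and rounding as in that proposition gives approximate evaluation in polynomial time.

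## 7 Conclusions

We have classified the data complexity of approximating p-programs by the modes they may use. Positive correlation for disjunction is one of several tractable choices. Others are positive correlation for conjunction with arbitrary disjunctions, and any mixture of ignorance and negative correlation. If neither PosSLP nor SAT is in P, the first class of Theorem 3.1 cannot be enlarged. In the second class, the guarantee of exhaustive $k$-bit evaluation is still available in polynomial time.

Two questions remain.

1. We have proved only PosSLP-hardness for approximation in the second class. Is there a matching upper bound?
2. Relaxed evaluation is unclassified for the four choices with $\mathit{ind}\in C\cap D$ and $C\cup D\subseteq\{\mathit{ind},\mathit{nc}\}$. Our NP-hardness proof for approximation in these cases uses doubly exponentially small values, which relaxed evaluation may discard. Is relaxed evaluation polynomial there?

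## References

Abo Khamis, M., Ngo, H. Q., Pichler, R., Suciu, D., & Wang, Y. R. (2022). Convergence of Datalog over (pre-)semirings. *Proc. PODS*. arXiv:2105.14435.

Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., & Miltersen, P. B. (2009). On the complexity of numerical analysis. *SIAM Journal on Computing*, **38**(5).

Bordeaux, L., Katsirelos, G., Narodytska, N., & Vardi, M. Y. (2011). The complexity of integer bound propagation. *Journal of Artificial Intelligence Research*, **40**. arXiv:1401.3887.

Chatterjee, K., Luo, R., Saona, R., & Svoboda, J. (2025). Linear equations with min and max operators: computational complexity. *Proc. AAAI*. arXiv:2412.12228.

Damásio, C. V., Medina, J., & Ojeda-Aciego, M. (2007). Termination of logic programs with imperfect information: applications and query procedure. *Journal of Applied Logic*, **5**(3).

Esparza, J., Gawlitza, T., Kiefer, S., & Seidl, H. (2008). Approximative methods for monotone systems of min-max-polynomial equations. *Proc. ICALP*, LNCS 5125, 698–710.

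Esparza, J., Kiefer, S., & Luttenberger, M. (2010). Computing the least fixed point of positive polynomial systems. *SIAM Journal on Computing*, **39**(6). arXiv:1001.0340.

Etessami, K., Stewart, A., & Yannakakis, M. (2012). Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. *Proc. ICALP*. arXiv:1202.4798.

Etessami, K., & Yannakakis, M. (2009). Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, **56**(1).

Gawlitza, T., Leroux, J., Reineke, J., Seidl, H., Sutre, G., & Wilhelm, R. (2009). Polynomial precise interval analysis revisited. *Efficient Algorithms*, LNCS 5760.

Gawlitza, T., & Seidl, H. (2007). Precise fixpoint computation through strategy iteration. *Proc. ESOP*.

Hrubeš, P., & Yehudayoff, A. (2021). Shadows of Newton polytopes. *Proc. Computational Complexity Conference*.

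Im, S., Moseley, B., Ngo, H. Q., & Pruhs, K. (2023). Polynomial time convergence of the iterative evaluation of Datalog° programs. arXiv:2312.14063.

Knuth, D. E. (1977). A generalization of Dijkstra's algorithm. *Information Processing Letters*, **6**(1).

Lakshmanan, L. V. S., & Sadri, F. (2001). On a theory of probabilistic deductive databases. *Theory and Practice of Logic Programming*, **1**(1). Posted on arXiv in December 2003.

Lakshmanan, L. V. S., & Shiri, N. (2001). A parametric approach to deductive databases with uncertainty. *IEEE Transactions on Knowledge and Data Engineering*, **13**(4).

Lanzinger, M., Sferrazza, S., Wałęga, P. A., & Gottlob, G. (2024). Fuzzy Datalog$^\exists$ over arbitrary t-norms. arXiv:2403.02933.

Monniaux, D., & Seidl, H. (2026). Max-policy iteration, revisited. arXiv:2606.10717.

Stewart, A., Etessami, K., & Yannakakis, M. (2015). Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. *Journal of the ACM*, **62**(4). arXiv:1302.3741.

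Stockmeyer, L. J., & Meyer, A. R. (1973). Word problems requiring exponential time. *Proc. STOC*.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, **94**.
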